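# On Egalitarian Coalitional Manipulation for Shortlisting: A Randomized Algorithm with Near-Linear Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bredereck, Kaczmarczyk, and Niedermeier proved that egalitarian coalitional manipulation of $\ell$-Bloc elections is fixed-parameter tractable with respect to the number $r$ of manipulators plus the number $u_{\rm diff}$ of different utility values. Their running time bound is doubly exponential. We give a randomized algorithm with one-sided error that runs in time $(t\,u_{\rm diff})^{O(t\,u_{\rm diff})}$ times a polynomial, where $t\le r$ is the number of different utility functions. It allows arbitrarily large utilities and lexicographic, optimistic, or pessimistic tie-breaking. Under the randomized Satisfiability Hypothesis, the exponent cannot be lowered to $(r\,u_{\rm diff})^{1-\varepsilon}$.

The main tool is a randomized algorithm that finds a binary vector $x$ with $Ax$ in a given polyhedron. For an integer matrix $A$ with $d$ rows and entries of absolute value at most $\Delta$, it takes time $(d\Delta)^{O(d)}$ times a polynomial. Even for equations, the best previous dependence on $d$ known to us was $2^{O(d\log^2 d)}$.

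## 1 Introduction

A reading circle selects two out of five books, and every member approves two. Five members approve the two thrillers, which the other six consider worthless. Three of these six value a poetry anthology at 10, a poet's biography at 7, and a chronicle at 0. The other three value the same books at 0, 7, and 10. Under sincere voting the biography and a thriller win, giving each of the six a utility of 7. If all six approve the anthology and the chronicle instead, then each obtains 10. To help its worst-off member, the coalition must drop the one book that all its members like.

Bredereck, Kaczmarczyk, and Niedermeier [2] introduced this *egalitarian* manipulation problem and proved it NP-hard. They also showed that it is fixed-parameter tractable for the number $r$ of manipulators combined with the number $u_{\rm diff}$ of utility values, while it is hard for either parameter alone.

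Their algorithms [2, Theorems 5 and 6] classify the candidates by their utility vectors. This gives integer programs with on the order of $r\,u_{\rm diff}^{\,r}$ variables, and hence a doubly exponential running time bound. Moreover, every manipulator counts towards the parameter, even if the coalition consists of just two factions, as in the example.

**Our Contributions.** Let $t\le r$ be the number of different utility functions. We solve the problem in randomized time $(t\,u_{\rm diff})^{O(t\,u_{\rm diff})}$ times a polynomial, for lexicographic, optimistic, and pessimistic tie-breaking (Theorem 2). If all utilities are at most $u_{\max}$, then we also obtain the bound $(t\,u_{\max})^{O(t)}$. Under the randomized Satisfiability Hypothesis, the exponent of the first bound is nearly optimal (Theorem 3).

Most of the work goes into a general result. Feasibility of binary programs with $d$ rows, entries bounded by $\Delta$, and an arbitrary polyhedral constraint on the image can be decided in randomized time $(d\Delta)^{O(d)}$ times a polynomial (Theorem 1). Our algorithms have one-sided error, whereas those of [2] are deterministic.

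**Related Work.** Manipulation of multiwinner elections by a single voter was studied by Meir et al. [14]. We know of no later improvement of the egalitarian algorithms of [2] in the voting literature, so the strongest competitors come from integer programming.

Eisenbrand and Weismantel [9] solve programs with $d$ equations and bounded variables in time $(d\Delta)^{O(d^2)}$, up to polynomial factors. Dadush et al. [7] extend this to convex functions of $Ax$. Rohwedder and Węgrzycki [17] related the quadratic exponent to several other problems. For fixed $d$, Chen, Mao, and Zhang [4, 5] made the exponent of $\Delta$ linear; see also Jin and Mao [10] for $d=1$.

The closest result is due to Jansen and Schumacher, as stated in [3]. They achieve $2^{O_\eta(d\log^2d)}\Delta^{(1+\eta)d}$ for equations and every fixed $0<\eta\le1$. Their algorithm is deterministic, supports objectives, and has a better exponent of $\Delta$ than ours. Ours has a better dependence on $d$ and permits polyhedral constraints, which we need for large utilities. Dhar, Randolph, and Węgrzycki [8] treat such constraints through solutions of small support, which binary programs need not have.

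We borrow several ideas:

- From [4, 5] come a shrinking pool of items, a potential that counts lattice points, and the repair of rounding errors from a reserve.
- Guessing a residue class of the solution appears in [6].
- Lemma 1 uses the standard argument on dissociated sets [19], and Lemma 2 is ball growing [1].
- Guessing the threshold score is taken from [2].

The new ingredient is to track the items that have left the pool through a random sample. Only the sampling noise then has to be guessed and repaired, and it is much smaller than the reserve.

**Organization.** Section 2 defines the problem. Section 3 treats binary programs and is independent of voting. Section 4 applies the result to manipulation and proves the lower bound. Table 1 in Section 5 compares the running times.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, and "poly" denotes a polynomial of fixed degree in the input length. Our randomized algorithms never accept a no-instance. On a yes-instance they find a solution with probability at least $1/2$.

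An election has a set $C$ of $m$ candidates and a multiset $V$ of $n$ votes. Under *$\ell$-Bloc*, each vote gives one point to each of its top $\ell$ candidates. Following [2], a set of $k$ candidates is a *$k$-egroup*. It is *co-winning* if its total score is maximum. The manipulators have binary-encoded utility functions $u_1,\dots,u_r\colon C\to\mathbb N$, and
$$\operatorname{egal}(S)=\min_{i\in[r]}\sum_{c\in S}u_i(c).$$
A tie-breaking rule $\mathcal F$ picks one co-winning egroup. A *lexicographic* rule breaks ties between candidates by a fixed order. An *optimistic* rule maximizes $\operatorname{egal}$, and a *pessimistic* rule minimizes it.

> **$\ell$-Bloc-$\mathcal F$-egal-Coalitional Manipulation ($\ell$-Bloc-$\mathcal F$-egal-CM)**
>
> *Input:* An election $(C,V)$, positive integers $k,\ell<m$, utility functions $u_1,\dots,u_r$, and a threshold $q$.
>
> *Question:* Can $r$ votes be added so that the $k$-egroup $S$ picked by $\mathcal F$ has $\operatorname{egal}(S)\ge q$?

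We denote by $t$ the number of different functions among the $u_i$, by $u_{\rm diff}$ the number of different utility values, and by $u_{\max}\ge1$ an upper bound on these values.

We use three known facts.

- **Mixed-integer programming** [12, 11]. A rational linear system with $h$ integer variables and any number of real variables can be solved deterministically in time $h^{O(h)}\,\mathrm{poly}$.
- **Isolation** [16]. Give the elements of $[N]$ independent uniform weights from $[2N]$. Then any fixed nonempty family of subsets has a unique lightest member with probability at least $1/2$.
- **Vertex rounding.** Given a rational matrix $M$ with $p$ rows and a rational vector $f$, one can find in polynomial time a vector $f'$ with $Mf'=Mf$, $\lfloor f\rfloor\le f'\le\lceil f\rceil$, and at most $p$ fractional entries. Any vertex of this polytope will do.

## 3 Complexity of Binary Programs with Few Rows

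In this section we study the following problem. The coefficients describing $Q$ are unrestricted.

> **Binary Preimage**
>
> *Input:* A matrix $A\in\mathbb Z^{d\times N}$ and a rational polyhedron $Q\subseteq\mathbb R^d$ given by inequalities.
>
> *Question:* Is there an $x\in\{0,1\}^N$ with $Ax\in Q$?

**Theorem 1.** *Let the integer $\Delta_i\ge1$ bound the absolute values in row $i$ of $A$. Then Binary Preimage can be solved in randomized time $d^{O(d)}(\Delta_1\cdots\Delta_d)^{O(1)}\,\mathrm{poly}$.*

We first develop tools for sums of columns and then solve instances with a unique solution. The theorem follows by isolation.

### 3.1 Sums of Columns: Small Errors Can Be Repaired

We call the indices $j\in[N]$ *items* and assume that their columns $a_j$ are nonzero. For $J\subseteq[N]$, the vector $x_J$ equals $x$ on $J$ and zero elsewhere.

Let $W_s=\{z\in\mathbb Z^d:|z_i|\le s\Delta_i\text{ for all }i\}$. Let $D\ge100$ be the least integer with $(3D^{100})^d\prod_i\Delta_i<2^D$. Then $D=O(d\log(2d)+\sum_i\log\Delta_i)$, so our goal is time $2^{O(D)}\,\mathrm{poly}$. Moreover,
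$$|W_s|<2^D\qquad\text{for all }s\le D^{100}.\tag{1}$$
Put $K=D^{50}$. We make no attempt to optimize such powers.

Let $B_J=\{0\}\cup\{\pm a_j:j\in J\}$, and let $sB_J\subseteq W_s$ be its $s$-fold sumset. Let $|z|_J$ be the least $s$ with $z\in sB_J$, or $\infty$ if there is none. This function is symmetric and satisfies the triangle inequality.

The *span* of a set $G$ of items consists of the sums $\sum_{j\in G}\epsilon_ja_j$ with $\epsilon_j\in\{0,\pm1\}$. A set of items *spans $z$ $s$ times* if it has $s$ pairwise disjoint subsets, called *blocks*, each of which has fewer than $D$ items and has $z$ in its span.

**Lemma 1.**

*(a) A sequence of items in which each column lies outside the span of the preceding items has length less than $D$. Hence every $J$ has a subset $G_J$ of fewer than $D$ items whose span contains all columns of $J$.*

*(b) A set of at least $sD$ items spans one of its own columns $s$ times.*

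*(c) For every chain $J_0\supseteq\dots\supseteq J_D$ there is an $i<D$ with $|a_j|_{J_{i+1}}\le2D$ for all $j\in J_i$.*

*Proof.* (a) All subset sums of such a sequence are distinct. Thus $D$ items would give $2^D$ points in $W_D$, contradicting (1). Choose $G_J$ greedily.

(b) Remove a subset as in (a) from the remaining items, $s$ times in succession. Some item is left, and its column is in the span of each removed subset.

(c) Otherwise, for every $i<D$, some $j\in J_i$ has $|a_j|_{J_{i+1}}>2D$. Then $(D-i-1)B_{J_{i+1}}$ and its translate by $a_j$ are disjoint subsets of $(D-i)B_{J_i}$. Hence $|DB_{J_0}|\ge2^D$, contradicting (1). ∎

The constructions in (a) and (b) take time $2^{O(D)}\,\mathrm{poly}$, since the spans involved have at most $3^D$ elements. The next lemma will bound the size of our search tree.

**Lemma 2.** *Let $s\le D^{28}$, and let $\Sigma\subseteq\mathbb Z^d$ satisfy $|\Sigma+sB_J|<2^D$. In time $2^{O(D)}\,\mathrm{poly}$ one can partition $\Sigma$ into clusters such that $|\sigma-\sigma'|_J\le D^{30}$ within each cluster and*
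$$\sum_{\text{clusters }X}|X+sB_J|\le2\,|\Sigma+sB_J|.$$

*Proof.* Pick a remaining point $\sigma$. Let $X_i$ consist of the remaining points $\sigma'$ with $|\sigma'-\sigma|_J\le2si$. By the size bound, some $i<D$ satisfies $|X_{i+1}+sB_J|\le2|X_i+sB_J|$. Make $X_{i+1}$ a cluster, remove it, and repeat.

The cluster has diameter at most $4sD\le D^{30}$. All points that remain have distance more than $2s$ from $X_i$. Therefore the sets $X_i+sB_J$ from different iterations are disjoint subsets of $\Sigma+sB_J$, which proves the inequality. ∎

We next define when an integer vector approximates a fractional sum of columns. For each $J$, fix the greedy set $G_J$. For $j\in J$, let $\phi_j\in\{0,\pm1\}^N$ be the lexicographically first vector supported on $G_J$ with $A\phi_j=a_j$. For $f$ supported on $J$, let $\Phi_Jf=\sum_jf_j\phi_j$, so that $A\Phi_Jf=Af$. Define
$$\operatorname{rd}_J(f)=A\lfloor\Phi_Jf\rfloor,\qquad \operatorname{err}_J(z,f)=\min\{\|\kappa-\Phi_Jf\|_1:\kappa\in\mathbb Z^{G_J},\ A\kappa=z\},$$
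where an empty minimum is $\infty$.

**Lemma 3.** *Let $f,f',w$ be supported on $J$, and let $w$ be integral.*

*(a) $\operatorname{err}_J(z\pm z',f\pm f')\le\operatorname{err}_J(z,f)+\operatorname{err}_J(z',f')$.*

*(b) $\operatorname{err}_J(Aw,w)=0$, $\ \operatorname{err}_J(\operatorname{rd}_J(f),f)\le D$, and $\operatorname{err}_J(0,f)\le\|\Phi_Jf\|_1\le D\|f\|_1$.*

*(c) $|z|_J\le\operatorname{err}_J(z,0)\le D|z|_J$.*

*(d) $|z-Aw|_J\le\operatorname{err}_J(z,f)+\|\Phi_J(w-f)\|_1$.*

*(e) If $J\subseteq J^+$, then $\operatorname{err}_{J^+}(z,f)\le D\operatorname{err}_J(z,f)+3D^3$.*

*Proof.* Parts (a)–(c) follow from the definitions and $\|\phi_j\|_1<D$. For (d), apply them to $(z-Aw,0)=(z,f)-(Aw,w)+(0,w-f)$.

For (e), apply vertex rounding to $f$ with the fewer than $2D$ nonzero rows of $\Phi_J$ and $\Phi_{J^+}$, and round the remaining fractional entries. This gives an integral $w$ supported on $J$ such that both maps send $w-f$ to a vector of $\ell_1$-norm at most $2D^2$. By (a)–(d),
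$$\operatorname{err}_{J^+}(z,f)\le D|z-Aw|_J+2D^2\le D(\operatorname{err}_J(z,f)+2D^2)+2D^2.\qquad∎$$

Call $w$ *conformal* to $f$ if $w_j\in\{0,\operatorname{sgn}f_j\}$ for all $j$. If the support of $f$ is rich enough, then an approximation can be realized exactly.

**Lemma 4.** *Let $f$ be supported on $J$, with $1/K\le|f_j|\le D/K$ for all nonzero entries. Let $H$ be a set of items with $0<|H|<D$ and $|a_j|_H\le2D^4$ for all $j\in J$. Suppose that the support of $f$ spans each $a_h$, $h\in H$, at least $D^{92}$ times. If $\operatorname{err}_J(z,f)\le D^{33}$, then at least two vectors $w$ conformal to $f$ satisfy $Aw=z$.*

*Proof.* Put $R=D^{40}$ and $\Phi=\Phi_J$. For each $h\in H$, greedily choose $RK=D^{90}$ of its blocks so that all chosen blocks are disjoint. This is possible because the choices for earlier members of $H$ occupy at most $(D-1)^2D^{90}$ items.

For a block $b$ of $h$, write $a_h=A(p_b^+-p_b^-)$, where $p_b^+$ and $p_b^-$ are conformal to $f$ and have disjoint supports within $b$. Let
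$$f'=f-\frac1K\sum_b(p_b^++p_b^-),$$
summing over all chosen blocks. Each entry of $f'$ lies between $0$ and the corresponding entry of $f$.

**Choosing switches.** Fix $h$ and give each of its blocks weight $2/K$. Apply vertex rounding, preserving the total weight and the weighted sum of the vectors $\Phi(p_b^++p_b^-)$. Round the at most $D$ remaining fractional weights, again preserving the total. This selects $2R$ blocks, called *switches*, with an $\ell_1$-error of at most $D^3$.

Give each switch weight $1/2$ and round in the same way, now with the vectors $\Phi(p_b^+-p_b^-)$. This declares $R$ switches *positive*, again with error at most $D^3$. The other $R$ switches are *negative*.

Let $w^1$ be the sum of $p_b^+$ over the positive switches and $p_b^-$ over the negative switches, for all $h$. Since $p_b^\pm=\frac12(p_b^++p_b^-)\pm\frac12(p_b^+-p_b^-)$, we have
$$\|\Phi(w^1-(f-f'))\|_1\le2D^4.$$

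**Rounding the rest.** Set $f'$ to zero on the at most $2RD^2$ items in switches. This changes it by at most $2RD^3/K\le1$ in $\ell_1$-norm. Apply vertex rounding with $\Phi$ and round the remaining fractional entries. We obtain a conformal vector $w^2$ that avoids the switches and satisfies $\|\Phi(w^1+w^2-f)\|_1\le3D^4$.

**Repairing the error.** By Lemma 3(d) and the assumption on $H$,
$$z-A(w^1+w^2)=\sum_{h\in H}\zeta_ha_h$$
for integers with $|\zeta_h|\le2D^4(D^{33}+3D^4)<R$. Changing a switch of $h$ from negative to positive adds $a_h$ to the image. So every setting with $R+\zeta_h$ positive switches for each $h$ gives a conformal vector with image $z$. There are at least two such settings, and they give different vectors because $p_b^+\ne p_b^-$. ∎

### 3.2 Unique Solutions: A Small Search Tree Suffices

The algorithm keeps a *pool* of undecided items and a *base* vector that nearly agrees with the solution outside the pool. An item stays in the pool only if approximate solutions differ in many ways that span its column. If the pool stopped shrinking, then Lemma 4 would turn these differences into a second solution.

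**Proposition 1.** *There is a randomized algorithm running in time $2^{O(D)}\,\mathrm{poly}$ that outputs only solutions and, if there is exactly one solution, finds it with probability at least $1/2$.*

*Proof.* Color the items independently and uniformly with $K$ colors. We run the following search for every color class $I$ and every $\bar y\in\{0,\dots,K-1\}^d$. These are $2^{O(D)}$ searches.

We use one simple subroutine. Given a binary vector, a set $X$, and $s\le D^{100}$, it lists all sums $Ax_X$ that are reachable by flipping at most $s$ entries in $X$, each with a witness. By (1), dynamic programming over the offsets in $W_s$, storing the least number of flips, does this in time $2^{O(D)}\,\mathrm{poly}$.

**Nodes and drafts.** A *node* consists of a pool $J$, a base $x^\circ\in\{0,1\}^N$, and a set $\Sigma\subseteq\mathbb Z^d$ of size less than $2^D$. A *draft* of the node is a triple $(x,y,z)$ with $x\in\{0,1\}^N$, $y\in Q\cap(\bar y+K\mathbb Z^d)$, and $z\in\mathbb Z^d$ such that

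- (D1) $x$ and $x^\circ$ differ on at most $D^{49}$ items of $I\setminus J$;
- (D2) $\operatorname{err}_J(z,x_J/K)\le D^4$;
- (D3) its *signature* $Ax_{I\setminus J}+z-(y-\bar y)/K$ belongs to $\Sigma$.

The draft is *exact* if $z=\operatorname{rd}_J(x_J/K)$. We do not require $Ax=y$.

**Claim 1.** *Given a node and $c\in\{0,\pm1\}^J$, one can in deterministic time $2^{O(D)}\,\mathrm{poly}$ either report that no exact draft exists, or find a draft whose value $c^\top x_J$ is at least that of every exact draft. The procedure uses $I$ only through $I\setminus J$.*

*Proof.* Let $G=G_J$ and $h=\lceil D/\log_2D\rceil$. We first build a subspace $L\subseteq\mathbb R^G\cap\ker A$ of codimension less than $h$ in $\mathbb R^G$, with a basis of integer vectors of maximum norm less than $D$.

Start with $L=\{0\}$. While the codimension is at least $h$, choose $h$ unit vectors that are independent modulo $L$. They have $D^h\ge2^D$ combinations with coefficients in $\{0,\dots,D-1\}$, and $A$ maps all of these into $W_{D^2}$. By (1), two combinations have the same image. Add their difference to the basis. Enumeration is fast enough because $D^h\le D2^D$.

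Now enumerate all sums $\beta=Ax_{I\setminus J}$ allowed by (D1), all $\sigma\in\Sigma$, and all integers $v\in[-N,N]$. For each choice solve
$$\xi\in[0,1]^J,\quad\kappa\in\mathbb Z^G+L,\quad\|\kappa-\Phi_J\xi/K\|_\infty\le1,\quad\bar y+K(\beta+A\kappa-\sigma)\in Q,\quad c^\top\xi\ge v.$$
Using the Hermite normal form, extend a basis of $L\cap\mathbb Z^G$ to a basis of $\mathbb Z^G$. In these coordinates the system has fewer than $h$ integer variables, and $h^{O(h)}=2^{O(D)}$. Every exact draft yields a solution with $\xi=x_J$, $\kappa=\lfloor\Phi_Jx_J/K\rfloor$, and $v=c^\top x_J$. If no system is solvable, we therefore report that there is no exact draft.

Otherwise take a solution with the largest $v$. Write $\kappa$ as an integer vector plus a combination of the short basis of $L$, and round the coefficients down. This gives an integral $\kappa'$ with $A\kappa'=A\kappa$ and $\|\kappa'-\kappa\|_1\le D^3$.

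Apply vertex rounding to $\xi$, preserving $\Phi_J\xi$ and $c^\top\xi$. Round the at most $D$ fractional entries without decreasing the value, and call the result $x_J$. Then
$$\|\kappa'-\Phi_Jx_J/K\|_1\le D^3+D+D^2/K\le D^4.$$
Complete $x$ by the witness for $\beta$ on $I\setminus J$ and by $x^\circ$ elsewhere. With $z=A\kappa'$ and $y=\bar y+K(\beta+z-\sigma)$, this is the required draft. ∎

**The search tree.** Let $s_i=(D-i)D^{27}$. The nodes of depth $0$ have pool $[N]$ and base $0$. Their sets $\Sigma$ are the clusters of $W_D$ given by Lemma 2 for $J=[N]$ and $s=s_0$. A node $(J,x^\circ,\Sigma)$ of depth $i<D$ is expanded as follows.

1. Apply Claim 1 with $c=0$. If it finds no draft, the node has no children. Otherwise let $x^0$ be the binary vector of the draft, and put $\Gamma=\emptyset$.
2. Let $E$ be the set of items in $J$ whose columns are outside the span of $\Gamma$. Apply Claim 1 to maximize the number of items of $E$ on which a draft differs from $x^0$; up to a constant, this is a linear objective. If the returned draft has at least $D^{96}$ such items, then by Lemma 1(b) they span one of their columns $D^{95}$ times. Add that item to $\Gamma$ and repeat this step.
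3. Let $J'=J\setminus E$. The new base equals $x^0$ on $E$ and $x^\circ$ elsewhere. Put
$$\tau=Ax^0_{I\cap E}-\operatorname{rd}_J(x^0_E/K),\qquad\Sigma'=\Sigma+\tau+D^{27}B_J.$$
Partition $\Sigma'$ by Lemma 2 for $J'$ and $s_{i+1}$. Each cluster gives a child with pool $J'$ and the new base.

By Lemma 1(a), always $|\Gamma|<D$. At each node of depth $D$, list all sums $Ax$ reachable from the base by at most $D^{97}$ flips. If one of them lies in $Q$, output its witness.

**Running time.** Give a node of depth $i$ the weight $|\Sigma+s_iB_J|$. We have
$$\Sigma'+s_{i+1}B_{J'}\subseteq\tau+\Sigma+s_iB_J.$$
Together with (1) at depth $0$, this shows that every weight is less than $2^D$ and that Lemma 2 is always applicable. The total weight at depth $0$ is less than $2^{D+1}$, and it at most doubles from one depth to the next. Every node has weight at least one, so there are $2^{O(D)}$ nodes. Each is processed in time $2^{O(D)}\,\mathrm{poly}$.

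**Following the solution.** Let $x^*$ be the unique solution and $y^*=Ax^*$. From now on, $\bar y\equiv y^*\pmod K$. The *true triple* of a node is $(x^*,y^*,\operatorname{rd}_J(x^*_J/K))$. A node of depth $i$ is *faithful* if

- the signature of its true triple belongs to $\Sigma$, and
- $x^*$ and $x^\circ$ differ on at most $iD^{96}$ items outside $J$, of which at most $iD^{48}$ are in $I$.

At a faithful node the true triple is an exact draft. Call a color *good* if its search contains a path of faithful nodes from depth $0$ to depth $D$.

**Claim 2.** *Each color is good with probability at least $1-2/D$.*

*Proof.* At depth $0$, with $\Phi=\Phi_{[N]}$, the true signature is
$$A\bigl(\lfloor\Phi x^*/K\rfloor-\Phi x^*/K\bigr)+\bar y/K\in W_D.$$
So some node of depth $0$ is faithful.

We follow the path and reveal whether an item belongs to $I$ only when it leaves the pool. At a faithful node, Steps 1 and 2 use only $I\setminus J$, which is already revealed. Thus, given the history, $E$ and $x^0$ are fixed, and the items of $E$ belong to $I$ independently with probability $1/K$.

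By the stopping rule of Step 2, the vector $\delta=(x^*-x^0)_E$ has fewer than $D^{96}$ nonzero entries. Hence $\mathbb E\|\delta_I\|_1\le D^{46}$. Let $\nu=\delta_I-\delta/K$. The vector $\Phi_J\nu$ is supported on fewer than $D$ coordinates. Each of them has mean zero and variance at most $D^{46}$, so $\mathbb E\|\Phi_J\nu\|_1\le D^{24}$. By Markov's inequality, with probability at least $1-2/D^2$,
$$\|\delta_I\|_1\le D^{48}\qquad\text{and}\qquad\|\Phi_J\nu\|_1\le D^{26}.\tag{2}$$

Let $\sigma$ and $\sigma'$ be the true signatures for the pools $J$ and $J'$. Then
$$\sigma'-\sigma-\tau=A\delta_I+\operatorname{rd}_{J'}(x^*_{J'}/K)-\operatorname{rd}_J(x^*_J/K)+\operatorname{rd}_J(x^0_E/K),$$
while $\nu=\delta_I+x^*_{J'}/K-x^*_J/K+x^0_E/K$. Comparing term by term with Lemma 3(a), (b), and (e) gives $\operatorname{err}_J(\sigma'-\sigma-\tau,\nu)\le4D^3$.

Under (2), Lemma 3(d) with $w=0$ yields $|\sigma'-\sigma-\tau|_J\le D^{27}$. So $\sigma'\in\Sigma'$, and the child containing $\sigma'$ is faithful. This child depends on $I$ only through $I\setminus J'$, so we can continue. A union bound over the $D$ steps proves the claim. ∎

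By Markov's inequality, with probability at least $1-4/D\ge1/2$, at least $K/2>D^2$ colors are good. Fix a faithful path for each good color.

**Claim 3.** *If more than $D^2$ colors are good, then one of their paths ends with an empty pool.*

*Proof.* Suppose not. Write $I^\gamma$ for the class of color $\gamma$ and $J_i^\gamma$ for the pool at depth $i$ of its path.

**Selecting colors.** Let $\mathcal A_0$ be the set of good colors. For $i=0,\dots,D-1$, build a set $S_i\subseteq\mathcal A_i$ of colors and a set $H_i$ of items as follows, starting from empty sets.

Suppose that for some $\gamma\in\mathcal A_i\setminus S_i$, the node of depth $i$ on its path has a draft that differs from $x^*$ on at least $D^{94}$ items of $J_i^\gamma$ with columns outside the span of $H_i$. By Lemma 1(b), these items span one of their columns $D^{93}$ times. Add that item to $H_i$, add $\gamma$ to $S_i$, and record the draft. Repeat as long as possible, and then put $\mathcal A_{i+1}=\mathcal A_i\setminus S_i$.

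Lemma 1(a) gives $|S_i|=|H_i|<D$, so $\mathcal A_D\ne\emptyset$. Thus the sets $P_i=\bigcup_{\gamma\in\mathcal A_i}J_i^\gamma$ form a decreasing chain of nonempty sets. We show that
$$|a_j|_{H_i}\le D^3\qquad\text{for all }j\in P_{i+1}.\tag{3}$$

Let $\gamma\in\mathcal A_{i+1}$, and let $g$ belong to the set $\Gamma$ computed at its node of depth $i$. The column $a_g$ has $D^{95}$ disjoint blocks, all consisting of pool items on which two particular drafts differ. On each such item, one of the two drafts differs from $x^*$. Since $\gamma$ could not be added to $S_i$, fewer than $2D^{94}$ of these items have columns outside the span of $H_i$. Some block avoids all of them, so $|a_g|_{H_i}\le D^2$. Every column of $J_{i+1}^\gamma$ is in the span of $\Gamma$, which proves (3).

By Lemma 1(c) and (3), there is an $i<D$ with $|a_j|_{H_i}\le2D^4$ for all $j\in P_i$. Fix this $i$ and drop it from the notation. As $P$ is nonempty and its columns are nonzero, $H\ne\emptyset$.

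**Constructing two solutions.** For $\gamma\in S$, let $(x^\gamma,y^\gamma,z^\gamma)$ be the recorded draft, and put
$$e^\gamma=(x^\gamma-x^*)_{I^\gamma\setminus J^\gamma},\qquad f^\gamma=(x^\gamma-x^*)_{J^\gamma}/K.$$
Let $\mu^\gamma$ be the signature of this draft minus the true signature. Both lie in one cluster, so $|\mu^\gamma|_P\le D^{30}$. By the definition of signatures,
$$(y^\gamma-y^*)/K-Ae^\gamma=z^\gamma-\operatorname{rd}_{J^\gamma}(x^*_{J^\gamma}/K)-\mu^\gamma.$$
From (D2) and Lemma 3(a), (c), and (e) we obtain
$$\operatorname{err}_P\bigl((y^\gamma-y^*)/K-Ae^\gamma,\ f^\gamma\bigr)\le2D^5+3D^3+D^{31}\le2D^{31}.\tag{4}$$

The vectors $e^\gamma$ have disjoint supports because they lie in different color classes. Let $e$ be their sum and $F$ its support. By (D1), $|F|\le2D^{50}$. Define
$$f=\Bigl(\sum_{\gamma\in S}f^\gamma\Bigr)_{P\setminus F},\qquad z=\sum_{\gamma\in S}(y^\gamma-y^*)/K-Ae.$$

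We check the hypotheses of Lemma 4 for $J=P$.

- Every nonzero $f_j^\gamma$ equals $(1-2x_j^*)/K$. So nothing cancels, and the nonzero entries of $f$ have absolute values between $1/K$ and $D/K$.
- The support of $f$ spans each $a_h$, $h\in H$, at least $D^{93}-|F|\ge D^{92}$ times.
- Discarding $F$ changes $\sum_\gamma f^\gamma$ by at most $2D$ in $\ell_1$-norm. So (4) gives $\operatorname{err}_P(z,f)\le2D^{32}+2D^2\le D^{33}$.

Hence there are two vectors $w$ conformal to $f$ with $Aw=z$. For each of them, $e$ and $w$ flip disjoint sets of entries of $x^*$, so $x^*+e+w$ is binary. Its image is
$$y^*+\sum_{\gamma\in S}(y^\gamma-y^*)/K.$$
Since $|S|\le K$, this is a convex combination of points of $Q$. We have found two different solutions, a contradiction. ∎

At a faithful node of depth $D$ with an empty pool, $x^*$ is within $D^{97}$ flips of the base. The final enumeration therefore finds it. This proves the proposition. ∎

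*Proof of Theorem 1.* Append to $A$ a row of independent uniform weights from $[2N]$. All columns are now nonzero. For every $v\in\{0,\dots,2N^2\}$, run the algorithm of Proposition 1 with the polyhedron $Q\times\{v\}$.

On a yes-instance, with probability at least $1/2$, one of these instances has exactly one solution. So we succeed with probability at least $1/4$, and three repetitions suffice. For the extended matrix, $2^{O(D)}=d^{O(d)}(2N\prod_i\Delta_i)^{O(1)}$. ∎

Closest String with $d$ binary strings and Set Multi-Cover with $d$ elements are binary programs with $O(d)$ rows and entries in $\{0,\pm1\}$; see [17]. This gives the following.

**Corollary 1.** *Both problems can be solved in randomized time $d^{O(d)}\,\mathrm{poly}$.*

## 4 Complexity of Coalitional Manipulation

We now express manipulation with at most one binary variable per candidate. The magnitudes of the utilities go into the polyhedron $Q$, where they affect only the polynomial factor.

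### 4.1 Egalitarian: A Near-Linear Exponent Suffices

Let $\alpha(c)$ be the number of manipulators who approve $c$. The *final score* of $c$ is $\operatorname{score}_V(c)+\alpha(c)$, where $\operatorname{score}_V(c)$ is its score from $V$.

**Observation 1.** *A function $\alpha\colon C\to\{0,\dots,r\}$ arises from $r$ votes if and only if $\sum_c\alpha(c)=r\ell$.*

*Proof.* Necessity is clear. For sufficiency, list each candidate $c$ consecutively $\alpha(c)$ times and deal the list cyclically to the manipulators. Each receives $\ell$ distinct candidates. ∎

Under pessimistic tie-breaking, it matters whether a candidate ends above, at, or below the threshold score. The next lemma lets us exclude one of these three cases for each candidate.

**Lemma 5.** *For pessimistic tie-breaking, some optimal $\alpha$ has the following property. If several egroups are co-winning and $z$ is the $k$-th highest final score, then $\alpha(c)\in\{0,r\}$ for all candidates $c$ with final score $z$.*

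*Proof.* Take an optimal $\alpha$ with the fewest co-winning egroups, and suppose that there are several. Let $P$ be the set of candidates with final score $z$. The co-winning egroups consist of all candidates above $z$ and any $k'$ members of $P$, for some $0<k'<|P|$.

If a member of $P$ has $0<\alpha<r$, then there are distinct $c,c'\in P$ with $\alpha(c)>0$ and $\alpha(c')<r$. Move one approval from $c$ to $c'$. The new co-winning egroups are exactly the old ones that contain $c'$ but not $c$. They form a proper nonempty subfamily, so the pessimistic value does not decrease. This contradicts the choice of $\alpha$. ∎

**Theorem 2.** *Let $\mathcal F$ be lexicographic, optimistic, or pessimistic. Then $\ell$-Bloc-$\mathcal F$-egal-CM can be solved in randomized time*
$$(t\,u_{\rm diff})^{O(t\,u_{\rm diff})}\,\mathrm{poly},\qquad\text{and also in}\qquad(t\,u_{\max})^{O(t)}\,\mathrm{poly}.$$

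*Proof.* We enumerate scenarios and solve one instance of Binary Preimage for each.

**Scenarios.** A scenario fixes a score $z\in\{0,\dots,n+r\}$ and offers statuses to each candidate. Each status restricts the final score as follows.

| Kind of scenario | in | tied | out |
|---|---|---|---|
| optimistic | $\ge z$ | not offered | $\le z$ |
| lexicographic | $\ge z_c$ | not offered | $<z_c$ |
| pessimistic, without ties | $\ge z$ | not offered | $<z$ |
| pessimistic, with ties | $>z$ | $=z$ | $<z$ |

A lexicographic scenario also fixes a candidate $\hat c$. We set $z_c=z$ if $c$ equals or precedes $\hat c$ in the tie-breaking order, and $z_c=z+1$ otherwise.

A scenario with ties offers "tied" only if $\operatorname{score}_V(c)\in\{z,z-r\}$. It also fixes a value $\theta_u\in u(C)$ for each of the $t$ utility functions $u$. In all other scenarios, $\theta_u=0$. There are $O((n+r)(m+u_{\rm diff}^{\,t}))$ scenarios.

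Each status corresponds to an interval of values $\alpha(c)$ within $\{0,\dots,r\}$. Discard statuses with empty intervals, and discard the scenario if some candidate has no status left. Every candidate now has at most two statuses. Indeed, "out" is impossible for initial score $z$ in a scenario with ties, and "in" is impossible there for initial score $z-r$.

**Constraints.** We seek one status per candidate such that:

1. The lower ends of the chosen intervals sum to at most $r\ell$, and the upper ends sum to at least $r\ell$.
2. $\#\text{in}\le k\le\#\text{in}+\#\text{tied}$.
3. For every utility function $u$,
$$k\theta_u+\sum_{c\text{ in}}(u(c)-\theta_u)+\sum_{c\text{ tied}}\min\{0,u(c)-\theta_u\}\ge q.\tag{5}$$

**Correctness.** By Observation 1, the first constraint holds exactly when some manipulation realizes the statuses.

In a scenario without ties, the other constraints say that the candidates with status "in" form a $k$-egroup $S$ with $\operatorname{egal}(S)\ge q$. In the first three rows of the table, $S$ is respectively co-winning, the lexicographic winner, and the only co-winning egroup. So the manipulation succeeds.

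In a scenario with ties, every co-winning egroup $S$ consists of all "in" candidates and some tied ones. Its utility $k\theta_u+\sum_{c\in S}(u(c)-\theta_u)$ is at least the left side of (5). Again the manipulation succeeds.

Conversely, take a successful manipulation, chosen as in Lemma 5 in the pessimistic case. Let $z$ be the $k$-th highest final score. In the lexicographic case, let $\hat c$ be the last winner with score $z$. The winning egroup then satisfies a scenario from the first three rows, unless tie-breaking is pessimistic and several egroups are co-winning.

In that remaining case, Lemma 5 shows that every candidate with final score $z$ is offered "tied". Let $\theta_u$ be the $(k-\#\text{in})$-th smallest value of $u$ among the tied candidates. The left side of (5) is then the least utility under $u$ of a co-winning egroup, which is at least $q$.

**Running time.** Use a binary variable for each candidate with two statuses, where 1 means the higher status. Constraints 1 and 2 give two rows with entries bounded by $r$ and two rows with entries bounded by $1$. In (5), the coefficient of $c$ is one of
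$$u(c)-\theta_u,\qquad\min\{0,u(c)-\theta_u\},\qquad\max\{0,u(c)-\theta_u\}.$$
These have absolute value at most $u_{\max}$. Theorem 1 with $d=t+4$ and $\prod_i\Delta_i\le r^2u_{\max}^t$ gives the second bound, since $u_{\rm diff}\le u_{\max}+1$.

For the first bound, note that (5) has at most $3u_{\rm diff}$ different coefficients. For each of them, use a 0/1 row that counts the variables with this coefficient that are set to 1. Then (5) is a linear inequality in these counts, and we make it part of $Q$. Now $d\le3t\,u_{\rm diff}+4$ and $\prod_i\Delta_i\le r^2$. Since $r$ is at most the input length, Theorem 1 gives the claim. ∎

The proof only needs that each single utility function takes at most $u_{\rm diff}$ values. Different functions may use different values.

### 4.2 Egalitarian: A Much Smaller Exponent Is Unlikely

The Satisfiability Hypothesis of Stearns and Hunt [18] states that, for every $\varepsilon>0$, satisfiability of CNF formulas of length $L$ cannot be decided in time $O(2^{L^{1-\varepsilon}})$. It has been proposed as a basis for lower bounds after the announced refutations of the Exponential Time Hypothesis [15]. We use its version for randomized algorithms. The reduction adapts the textbook digit encoding for Subset Sum and works for every trade-off between our two parameters.

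**Theorem 3.** *Given a 3-CNF formula with $N$ clauses and $w\in[N]$, one can construct in polynomial time an instance of $\ell$-Bloc-$\mathcal F$-egal-CM with $r=O(N/w)$ and $u_{\rm diff}=O(w)$ that is equivalent to the formula for every $\mathcal F$. Hence, under the randomized Satisfiability Hypothesis, there is no randomized algorithm with running time $2^{O((r\,u_{\rm diff})^{1-\varepsilon})}\,\mathrm{poly}$ for any $\varepsilon>0$.*

*Proof.* By the standard linear-size transformation [13], assume that each clause has at most three distinct literals and each variable occurs in at most three clauses.

**Equations.** Introduce a binary unknown for every literal and two further unknowns for every clause. Require that complementary literals sum to 1, and that the literals and the two further unknowns of each clause sum to 3. These $O(N)$ equations are solvable exactly when the formula is satisfiable.

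Each equation has at most five unknowns and shares unknowns with at most 15 other equations. Greedy coloring thus splits the equations into at most 32 classes, within which the right-hand sides agree and no unknown is shared. Cut each class into groups of $w$ equations and at most one smaller group. There are $O(N/w)$ groups.

For a group $g$, let $\lambda_g(c)=6^{i-1}$ if the unknown $c$ occurs in its $i$-th equation, and $\lambda_g(c)=0$ if it occurs in none. Let $T_g<6^w$ be the number whose base-6 digits are the right-hand sides. There are no carries, so setting exactly the unknowns in $X$ to 1 satisfies the group if and only if $\sum_{c\in X}\lambda_g(c)=T_g$. The numbers $T_g$ take at most 34 values.

**Candidates and manipulators.** Let $M$ be the number of unknowns. The candidates are the unknowns, $M$ dummies with $\lambda_g=0$, and a special candidate $c^*$. Put $V=\emptyset$, $k=\ell=M+1$, and $q=2k6^w$. Each group $g$ gets two manipulators:

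- The first values $c^*$ at $q-T_g$ and every other candidate $c$ at $\lambda_g(c)$.
- The second values $c^*$ at $q-M6^w+T_g$ and every other candidate $c$ at $6^w-\lambda_g(c)$.

Thus $r=O(N/w)$ and $u_{\rm diff}=O(w)$.

**Correctness.** The manipulators can make any $k$-egroup the only co-winning one by all approving it. An egroup without $c^*$ has value less than $q$. An egroup $X\cup\{c^*\}$ gives the two manipulators of $g$ the utilities $q\pm(\sum_{c\in X}\lambda_g(c)-T_g)$. So it reaches $q$ exactly when the unknowns in $X$ satisfy all equations. Any satisfying set of unknowns can be padded with dummies to size $M$.

Finally, a CNF formula of length $L$ reduces to a 3-CNF formula with $O(L)$ clauses, and $r\,u_{\rm diff}=O(N)$. This gives the second statement. ∎

## 5 Conclusion

**Table 1.** Running times up to polynomial factors. The earlier algorithms are deterministic, and ours are randomized with one-sided error. Bounds marked † combine the cited algorithm with the formulation of Section 4.1.

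| Problem | Earlier bound | This paper |
|---|---|---|
| Egalitarian manipulation, arbitrary utilities | doubly exponential [2]; $(r\,u_{\rm diff})^{O(r^2u_{\rm diff}^2)}$ [7]† | $(t\,u_{\rm diff})^{O(t\,u_{\rm diff})}$ |
| Egalitarian manipulation, utilities at most $u_{\max}$ | $2^{O(r\log^2r)}u_{\max}^{O(r)}$ (Jansen and Schumacher)† | $(t\,u_{\max})^{O(t)}$ |
| Binary feasibility of $Ax=b$ | $2^{O(d\log^2d)}\Delta^{O(d)}$ (Jansen and Schumacher) | $(d\Delta)^{O(d)}$ |
| Binary feasibility of $Ax\in Q$ | $(d\Delta)^{O(d^2)}$ [7] | $(d\Delta)^{O(d)}$ |

With randomization, egalitarian manipulation of $\ell$-Bloc can be solved with an exponent that is nearly linear in the number of factions times the number of utility values. The size of the coalition and the encoding length of the utilities enter only polynomially. The constants in our analysis are very large, so the algorithm is of theoretical interest only.

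Two questions remain open. The first is whether Theorem 1 can be derandomized; randomness is used both for isolation and for the coloring. The second is whether manipulation can be solved in time $2^{O(t\,u_{\rm diff})}\,\mathrm{poly}$, which Theorem 3 does not exclude.

## References

1. B. Awerbuch. Complexity of network synchronization. *J. ACM* 32, 1985.
2. R. Bredereck, A. Kaczmarczyk, R. Niedermeier. On coalitional manipulation for multiwinner elections: Shortlisting. arXiv:1806.10460.
3. L. Chen, J. Lian, Y. Mao, G. Zhang. Bounded integer programming via min-plus convolution. arXiv:2611.24386. Section 1.1 states the theorem of Jansen and Schumacher.
4. L. Chen, Y. Mao, G. Zhang. Subset sum and integer programming feasibility test in near-optimal time. arXiv:2610.12953.
5. L. Chen, Y. Mao, G. Zhang. Bounded integer programming in almost $N^{2d}$ time. arXiv:2610.25955.
6. D. Dadush, F. Eisenbrand, T. Rothvoss. From approximate to exact integer programming. arXiv:2211.03859.
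7. D. Dadush, A. Léonard, L. Rohwedder, J. Verschae. Optimizing low dimensional functions over the integers. arXiv:2303.02474.
8. A. Dhar, T. Randolph, K. Węgrzycki. Integer programming with polyhedral constraints on the image. arXiv:2611.17311.
9. F. Eisenbrand, R. Weismantel. Proximity results and faster algorithms for integer programming using the Steinitz lemma. *ACM Trans. Algorithms* 16, 2020.
10. C. Jin, X. Mao. Subset sum in almost-linear time. arXiv:2610.20742.
11. R. Kannan. Minkowski's convex body theorem and integer programming. *Math. Oper. Res.* 12, 1987.
12. H. W. Lenstra. Integer programming with a fixed number of variables. *Math. Oper. Res.* 8, 1983.
13. C. A. Tovey. A simplified NP-complete satisfiability problem. *Discrete Appl. Math.* 8, 1984.
14. R. Meir, A. D. Procaccia, J. S. Rosenschein, A. Zohar. Complexity of strategic behavior in multi-winner elections. *J. Artif. Intell. Res.* 33, 2008.
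15. MIT Hardness Group et al. ETH is dead, long live SH. arXiv:2611.02650.
16. K. Mulmuley, U. V. Vazirani, V. V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica* 7, 1987.
17. L. Rohwedder, K. Węgrzycki. Fine-grained equivalence for problems related to integer linear programming. arXiv:2409.03675.
18. R. E. Stearns, H. B. Hunt III. Power indices and easier hard problems. *Math. Systems Theory* 23, 1990.
19. T. Tao, V. Vu. *Additive Combinatorics*. Cambridge University Press, 2006.
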